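# Coverage Maximization with Modular Costs: Order-Optimal Multiplicative Approximation and Application to Planar Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a monotone submodular revenue $f$ and a modular cost $c$, one would like a set whose profit $f(S)-c(S)$ is a fixed fraction of the optimum. This is NP-hard in general, and the fraction guaranteed by ROI-Greedy tends to zero with the profit margin.

This paper gives guarantees that do not depend on the margin, for explicitly given *coverage* revenues. They depend only on the *overlap density* $\rho$, which measures how many pairs of candidates can share a target with no third candidate. A deterministic polynomial-time algorithm, Dual-Pack, achieves ratio $(1+\sqrt{2e\rho})^2$ for all non-negative weights and costs. The linear dependence on $\rho$ is necessary unless NP ⊆ BPP.

As a consequence, maximum-profit sensor and facility placement has a 26-approximation in the Euclidean plane and in planar networks, and a constant-factor approximation in networks that exclude a fixed minor. For the plane and for planar networks, we also obtain a $1-\epsilon$ fraction of the optimal profit in quasi-polynomial time. In three dimensions, ratio $n^{1-\epsilon}$ is NP-hard.

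## 1 INTRODUCTION

Let $V$ be a set of $n$ *candidates*. A function $f:2^V\to\mathbb R$ is a *coverage function* if there are *targets* $j$, each with a weight $w_j\ge0$ and a set $R_j\subseteq V$ of candidates that cover it, such that
$$f(S)=\sum_j w_j\min\{1,\ |S\cap R_j|\}.$$
We consider the following setting:

- the weights and the sets $R_j$ are given explicitly;
- each candidate $u$ has a cost $c_u\ge0$, and $c(S)=\sum_{u\in S}c_u$;
- the goal is to maximize the *profit* $g(S)=f(S)-c(S)$ over all $S\subseteq V$.

This is the coverage case of *unconstrained submodular maximization with modular costs (USM-MC)* [15]. It includes sensor placement, seed selection over sampled diffusion scenarios, and the maximization form of facility location [9]. An algorithm has *ratio* $\alpha$ if its profit is always at least $1/\alpha$ times the optimum.

**Motivation.** Jin et al. [15] show that their algorithm ROI-Greedy earns at least
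$$f(S^*)-c(S^*)-c(S^*)\ln\frac{f(S^*)}{c(S^*)},\tag{1}$$
where $S^*$ is optimal. If $f(S^*)=(1+\delta)c(S^*)$, then (1) is at most a $\delta/2$ fraction of the optimal profit. At a margin of 4%, it promises no more than 2% of what could be earned.

Such a loss is unavoidable for general revenues [2, 11]. It is natural to ask whether it is also unavoidable in the applications, where candidates and targets lie in a plane or along a network. ROI-Greedy itself does not benefit from this structure: its ratio is $\Omega(n)$ even on a star (Example 1).

**Contributions.** We identify a parameter that controls the multiplicative ratio. A pair $\{u,v\}\subseteq X$ is *exclusive in $X$* if $R_j\cap X=\{u,v\}$ for some target $j$. The *overlap density* is
$$\rho=\max_{\emptyset\ne X\subseteq V}\ \frac{\#\{\text{exclusive pairs in }X\}}{|X|}.\tag{2}$$
It ignores weights and costs. It can also be small when all candidates overlap one another: for instance, $\rho\le3$ for every family of disks in the plane.

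Our main observation is that an optimal dual solution of the natural linear program removes the subtraction from the objective. It turns the instance into a *monotone* maximization problem under packing constraints, with no loss in the value of the program (Lemma 1). Tools from geometric packing then apply. The results are as follows.

- Dual-Pack has ratio $(1+\sqrt{2e\rho})^2$ (Theorem 1). A randomized variant has ratio $O(1+\rho)$ when each target pays a non-decreasing concave function of the number of candidates covering it (Theorem 2).
- Ratio $\rho/7$ is impossible for large $\rho$ unless NP ⊆ BPP. No analogous guarantee holds for general submodular revenues unless P = NP (Theorem 3).
- Placement has ratio 26 in the plane and in planar networks, and ratio $O(h\sqrt{\log h})$ in $K_h$-minor-free networks (Theorem 4). The first two settings admit a quasi-polynomial approximation scheme (Theorem 5). In $\mathbb R^3$, ratio $n^{1-\epsilon}$ is NP-hard (Theorem 6).

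To our knowledge, these are the first constant-factor guarantees on the profit itself for these placement problems with arbitrary costs.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $g(S)$ | the profit $f(S)-c(S)$ |
| $w_j,\ R_j,\ k_j$ | the weight, covering set and capacity of target $j$ |
| $\rho$ | the overlap density |
| $\mathrm{LP}$ | the optimal value of program (4) |
| $\varphi(u\mid S)$ | $\varphi(S\cup\{u\})-\varphi(S)$, for a set function $\varphi$ |
| $x(S)$ | $\sum_{u\in S}x_u$, for a vector $x$ |

## 2 PROFIT MAXIMIZATION WITH COVERAGE REVENUE

### 2.1 Problem Definition and Notations

All numbers in the input are rational. Besides coverage functions, we treat *concave coverage functions*
$$f(S)=\sum_j w_j\min\{k_j,\ |S\cap R_j|\},\tag{3}$$
with integer *capacities* $k_j\ge1$. Every non-decreasing concave function on $\{0,\dots,n\}$ that vanishes at $0$ is a non-negative combination of the functions $\min\{k,\cdot\}$. So (3) covers, for example, sensors that fail independently with a common probability. The overlap density is still defined by (2).

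For a coverage function with positive weights, a pair $\{u,v\}$ is exclusive in $X$ exactly when the *second difference*
$$f(X)-f(X\setminus\{u\})-f(X\setminus\{v\})+f(X\setminus\{u,v\})$$
is non-zero. Thus $\rho$ is a property of $f$ itself.

### 2.2 State of the Art

**Double-Greedy [3].** This algorithm has ratio 2 in expectation for non-negative submodular objectives. Profit is not of this kind, since buying every candidate usually loses money.

**Distorted-Greedy [14] and ROI-Greedy [15].** The first earns at least $(1-1/e)f(S^*)-c(S^*)$. The second repeatedly buys the candidate that maximizes $f(u\mid S)/c_u$, and earns at least (1). Feige et al. [11] had earlier analyzed this greedy rule in terms of the cost-to-revenue ratio. Bodek and Feldman [2] show that the resulting trade-off is optimal in the value-oracle model. Neither bound is a constant fraction of the optimal profit.

**Example 1.** Take a star with a center and $\ell\ge2$ leaves as candidates. Each edge carries a target of weight 2, covered by its two ends. Each leaf also covers a private target of weight $2\ell$. The center costs $2\ell-2$, and each leaf costs $2\ell+1$.

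The center has both the largest profit and the largest return on investment. Once it is bought, every leaf loses money. So ROI-Greedy earns 2, as does the rule that maximizes marginal profit. The leaves together earn $\ell$. Here $\rho<1$. □

## 3 Dual-Pack

Section 3.1 transforms profit into a monotone objective. Section 3.2 presents the algorithm, Section 3.3 analyzes it, and Section 3.4 gives lower bounds. Proofs that are omitted from the main text appear in the appendix.

### 3.1 From Profit to Packing

For the revenue (3), the optimal profit is at most the value $\mathrm{LP}$ of
$$\max\ \sum_j w_jy_j-\sum_u c_ux_u\quad\text{s.t.}\quad y_j\le k_j,\quad y_j\le x(R_j),\quad 0\le x_u\le1.\tag{4}$$
The variables $y_j$ are unrestricted in sign. The dual program is
$$\min\ \sum_j k_j\pi_j+\sigma(V)\quad\text{s.t.}\quad \pi_j+q_j=w_j,\quad \sum_{j:\,u\in R_j}q_j-\sigma_u\le c_u,\quad \pi,q,\sigma\ge0.$$
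Fix optimal solutions of both programs, and let $V_+=\{u:x_u>0\}$. Define the monotone submodular function
$$H(S)=\sum_j\pi_j\min\{k_j,|S\cap R_j|\}+\sigma(S).$$
Call target $j$ *restrictive* if $q_j>0$. Call $S\subseteq V_+$ a *packing* if $|S\cap R_j|\le k_j$ for every restrictive $j$.

**Lemma 1.** *The following hold.*

1. *Every packing $S$ satisfies $g(S)=H(S)$.*
2. *Every restrictive target satisfies $x(R_j)\le k_j$.*
3. *If $\pi_j>0$ then $x(R_j)\ge k_j$. If $\sigma_u>0$ then $x_u=1$. Moreover, $\mathrm{LP}=\sum_jk_j\pi_j+\sigma(V)$.*

*Proof.* We use complementary slackness. If $q_j>0$, then $x(R_j)=y_j\le k_j$. If $\pi_j>0$, then $k_j=y_j\le x(R_j)$. If $\sigma_u>0$, then $x_u=1$. Together with strong duality, this gives (2) and (3).

For $u\in V_+$, we have $c_u=\sum_{j:u\in R_j}q_j-\sigma_u$. Write $N_j=|S\cap R_j|$. Then every $S\subseteq V_+$ satisfies
$$g(S)=\sum_j(\pi_j+q_j)\min\{k_j,N_j\}-\sum_jq_jN_j+\sigma(S)=H(S)-\sum_jq_j\max\{0,N_j-k_j\}.$$
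The last sum vanishes for a packing. □

The costs have thus become constraints, and $x$ satisfies these constraints fractionally. The weights $q_j$ may be enormous compared with the profit, but they no longer enter the objective.

### 3.2 Our Algorithm

Suppose that all $k_j=1$. Two distinct candidates in $V_+$ *conflict* if both cover some restrictive target. Let $\Gamma(v)$ be the set of candidates that conflict with $v$. A packing is then a set without conflicts.

Algorithm 1 orders the candidates so that each conflicts with little fractional mass later in the order. It then selects a packing with a stack. The ordering follows Chan and Har-Peled [4]. The stack is a fractional version of the method of Levin and Wajc [18] and Chekuri and Quanrud [5].

**Algorithm 1: Dual-Pack**

1. Solve (4) and its dual. Set $U\leftarrow V_+$.
2. While $U\neq\emptyset$: remove from $U$ a candidate $v$ that minimizes $x(\Gamma(v)\cap U)$. Let $\kappa$ be the largest of these minima.
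3. If $V_+$ has no conflicts, return $V_+$. Otherwise set $\beta\leftarrow1/\sqrt\kappa$ and $A\leftarrow\emptyset$.
4. For each $v\in V_+$, in the order of removal:
   - set $t_v\leftarrow\sum_{u\in A\cap\Gamma(v)}b_u$;
   - if $H(v\mid A)>(1+\beta)t_v$, set $b_v\leftarrow H(v\mid A)-t_v$ and add $v$ to $A$.
5. Set $S\leftarrow\emptyset$. Scan $A$ in reverse order, and add $v$ to $S$ whenever $\Gamma(v)\cap S=\emptyset$.
6. Return $S$.

The comparison in Step 4 can be decided exactly by squaring. The algorithm needs neither $\rho$ nor a geometric description of the instance.

**Theorem 1.** *For every coverage function and all non-negative costs, Algorithm 1 runs in polynomial time and returns a set $S$ with*
$$g(S)\ \ge\ \frac{\mathrm{LP}}{(1+\sqrt{2e\rho})^2}.$$

Returning the better of this set and the output of ROI-Greedy preserves guarantee (1) as well. Lemma 1 also yields a result for general capacities.

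**Theorem 2.** *For concave coverage functions and non-negative costs, a randomized polynomial-time algorithm has expected profit $\Omega(\mathrm{LP}/(1+\rho))$.*

### 3.3 Proof of Theorem 1

The first step is a sampling argument in the style of Clarkson and Shor [8].

**Lemma 2.** $\kappa\le2e\rho$.

*Proof.* Fix a non-empty $U\subseteq V_+$. Form $X\subseteq U$ by including each $u$ independently with probability $1-e^{-x_u}$.

Suppose that $u,v\in U$ conflict through target $j$. Since $x(R_j)\le1$,
$$\Pr[R_j\cap X=\{u,v\}]\ \ge\ (1-e^{-x_u})(1-e^{-x_v})\,e^{-(1-x_u-x_v)}=\frac{(e^{x_u}-1)(e^{x_v}-1)}{e}\ \ge\ \frac{x_ux_v}{e}.$$
The expected number of exclusive pairs in $X$ is at most $\rho\,\mathbb E|X|\le\rho\,x(U)$. Summing over the conflicting pairs gives
$$\sum_{v\in U}x_v\,x(\Gamma(v)\cap U)\le2e\rho\,x(U).$$
Hence some $v\in U$ has $x(\Gamma(v)\cap U)\le2e\rho$. □

Next, every $A\subseteq V_+$ satisfies
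$$\mathrm{LP}\le H(A)+\sum_{v\in V_+\setminus A}x_v\,H(v\mid A).\tag{5}$$
Indeed, by Lemma 1(3), a target not covered by $A$ contributes $\pi_jx(R_j)\ge\pi_j$ to the sum. A candidate $v\notin A$ contributes $x_v\sigma_v=\sigma_v$.

If there are no conflicts, then $V_+$ is a packing, and (5) with $A=V_+$ proves the theorem. Otherwise, let $A$ be the final set of Step 4, and let $A_v$ be its value just before $v$ is examined. Put $B=\sum_{v\in A}b_v$.

For $v\in A$, the test in Step 4 gives $b_v>0$ and $H(v\mid A_v)\le(1+1/\beta)b_v$. Therefore
$$H(A)\le(1+1/\beta)B.$$

For $v\notin A$, submodularity gives $H(v\mid A)\le H(v\mid A_v)\le(1+\beta)t_v$. Each $u\in A$ conflicts with later candidates of total $x$-mass at most $\kappa$. Therefore
$$\sum_{v\in V_+\setminus A}x_vH(v\mid A)\le(1+\beta)\kappa B.$$
By (5) and the choice of $\beta$, we obtain $\mathrm{LP}\le(1+\sqrt\kappa)^2B$.

Finally, $S$ is a packing, and each $u\in A\setminus S$ conflicts with a later member of $S$. By Lemma 1(1) and submodularity,
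$$g(S)=H(S)\ge\sum_{v\in S}H(v\mid A_v)=\sum_{v\in S}\Big(b_v+\sum_{u\in A_v\cap\Gamma(v)}b_u\Big)\ge B.$$
Lemma 2 completes the proof. □

### 3.4 Tightness of Approximation

Theorem 1 is optimal up to a constant factor, and it needs the coverage structure.

**Theorem 3.**

1. *For every sufficiently large integer $r$, no polynomial-time algorithm has ratio $r/7$ on coverage functions with $\rho\le r$, unless NP ⊆ BPP.*
2. *For every $\epsilon>0$, ratio $n^{1-\epsilon}$ is NP-hard for monotone submodular revenues that can be evaluated in polynomial time. This holds even if every set $X$ has at most $2|X|$ pairs with a non-zero second difference.*

## 4 PLACEMENT IN NETWORKS AND IN THE PLANE

Section 4.1 defines the problem and bounds its overlap density. Sections 4.2 and 4.3 present and analyze the approximation scheme.

### 4.1 Problem Definition

A *network* is a connected graph $G$ on a vertex set $W$. Each edge has a non-negative length in each direction, and the two lengths may differ. Candidate $u$ has a location $p_u\in W$ and a *range* $a_u$. For $z\in W$, put
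$$d(z,u)=\mathrm{dist}(z,p_u)-a_u.$$
Target $j$ has a location $z_j\in W$ and a *threshold* $r_j$, and
$$R_j=\{u:\ d(z_j,u)\le r_j\}.$$
The *placement problem* is profit maximization for the resulting coverage function. The Euclidean version uses points and Euclidean distances. There are two main examples.

- **Sensors.** With all $r_j=0$, candidate $u$ covers the targets within distance $a_u$.
- **Facilities.** A customer at $z$ pays $\max_{u\in S}\psi(d(z,u))$, where $\psi\ge0$ is non-increasing and may depend on the customer. Let $d_1<\dots<d_m$ be the distinct values of $d(z,\cdot)$. Replace the customer by $m$ targets at $z$, with thresholds $d_i$ and weights $\psi(d_i)-\psi(d_{i+1})$, where $\psi(d_{m+1})=0$.

An instance in the Euclidean plane reduces to a planar network. Draw all segments between input points and put a vertex at every crossing. This preserves the distances between input points. If $u\notin R_j$, then the defining inequality fails by at least $2^{-\mathrm{poly}(N)}$, where $N$ is the input size. So we can raise the thresholds slightly and round the lengths to rationals without changing any $R_j$.

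Fix a total order on $V$. A vertex $z$ *prefers* $u$ to $v$ if $(d(z,u),u)$ precedes $(d(z,v),v)$ lexicographically. For non-empty $X\subseteq V$, the *cell* of $v\in X$ consists of the vertices whose favorite in $X$ is $v$.

**Lemma 3.** *Let $z'$ lie on a shortest path from $z$ to $p_v$. If $z'$ prefers $u$ to $v$, then so does $z$. Consequently, a non-empty cell of $v$ contains all shortest paths from its vertices to $p_v$. In particular, it is connected and contains $p_v$.*

*Proof.* We have $d(z,v)=\mathrm{dist}(z,z')+d(z',v)$ and $d(z,u)\le\mathrm{dist}(z,z')+d(z',u)$. □

Let $G_X$ be the simple graph obtained by contracting each non-empty cell of $X$. It is a minor of $G$.

**Theorem 4.** *Suppose that every simple minor of $G$ has at most $D\ge1$ edges per vertex. Then $\rho\le D$. Hence Dual-Pack has ratio 26 in planar networks and in the Euclidean plane, and ratio $O(h\sqrt{\log h})$ in $K_h$-minor-free networks.*

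*Proof.* Let $R_j\cap X=\{u,v\}$, where $z_j$ prefers $u$ to $v$. Consider a shortest path from $z_j$ to $p_v$. It starts in the cell of $u$.

No vertex of the path prefers a third member $y\in X$ to $v$. Otherwise $z_j$ would do so too, by Lemma 3, and $y$ would belong to $R_j$. So the path stays within the cells of $u$ and $v$.

If the path enters the cell of $v$, then $\{u,v\}$ is an edge of $G_X$. If it does not, then $p_v$ lies in the cell of $u$. In that case the cell of $v$ is empty, and $v$ determines $u$. The number of exclusive pairs is therefore at most the number of edges of $G_X$ plus the number of empty cells. This is at most $D|X|$.

For planar graphs $D=3$, and $(1+\sqrt{6e})^2<26$. For $K_h$-minor-free graphs, $D=O(h\sqrt{\log h})$ [16, 22]. □

By Theorem 2, these settings also have constant ratios for concave coverage, when $h$ is fixed.

**Remark.** Overlap density is subadditive when sets of targets are combined. Consider seed selection with revenue averaged over $m$ given diffusion scenarios on a planar network, each with its own live edges, delays and deadline. Then $\rho\le3m$, and Dual-Pack has ratio $O(m)$. This does not give a constant ratio for the independent cascade model, which has exponentially many scenarios.

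### 4.2 Our Algorithm

Now let $G$ be planar and let all $k_j=1$. Our scheme, Cell-Split, buys a small set of candidates and cuts the network along paths in their cells. It is based on the Voronoi separators of [20, 21]. What adapts them to profit is that the small set is sampled according to marginal *profit*. The loss at a cut is then proportional to profit, however large the costs are.

For $\epsilon\in(0,1)$, set
$$t_0=\lfloor\log_{3/2}n\rfloor+1,\quad \eta=\frac{\epsilon}{t_0},\quad L=\Big\lceil\frac{24}{\eta}\Big\rceil,\quad \gamma=\frac{\eta}{16L},\quad s=\Big\lceil\frac{\ln(4|W|)}{\gamma}\Big\rceil.$$
A *subproblem* $(F,U)$ consists of a set $F$ already bought and a disjoint set $U$ of available candidates. Its objective is $g_F(A)=g(F\cup A)-g(F)$.

For each non-empty $Y\subseteq U$ with $|Y|\le s$, we build the following objects.

- **Regions.** For $u\in U\setminus Y$, the region $C_u$ is the cell of $u$ in $Y\cup\{u\}$.
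- **Levels.** Run a breadth-first search in $G_Y$ from any root cell. The level of a vertex is the depth of its cell.
- **Spokes.** In the cell of each $y\in Y$, fix a tree of shortest paths toward $p_y$. The spoke of a vertex is its path to $p_y$ in this tree.
- **A spanning tree.** Join each cell to its parent cell by one edge. Together with the trees inside the cells, this gives a spanning tree $T$ of $G$. Root it in the root cell.

Choose integers $-L\le a<b\le s+L$ and two vertices. Let $Z$ consist of all vertices of levels $a$ and $b$, together with the vertices of levels strictly between $a$ and $b$ on the two chosen vertices' root paths in $T$. Let $U_i$ be the set of candidates whose regions are non-empty and lie in the $i$-th component of $G-Z$. We call $(Y;U_1,U_2,\dots)$ a *split*. There are $N^{O(s)}$ splits.

**Algorithm 2: Cell-Split$(F,U,t)$**

1. If $t=0$, return $\emptyset$.
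2. For each split $(Y;U_1,U_2,\dots)$, form the set $Y\cup\bigcup_i\text{Cell-Split}(F\cup Y,\,U_i,\,t-1)$.
3. Among these sets and $\emptyset$, return one that maximizes $g_F$.

### 4.3 Theoretical Analysis

**Theorem 5.** *For placement in a planar network or in the Euclidean plane, Cell-Split$(\emptyset,V,t_0)$ earns at least $1-\epsilon$ times the optimal profit. It is deterministic and runs in time $N^{O(\epsilon^{-2}\log^4N)}$.*

The parts of a split do not interact. Indeed, suppose that target $j$ is missed by $F\cup Y$ and covered by $u\in U_i$. Then $z_j$ prefers $u$ to every member of $Y$, so $z_j\in C_u$. Thus $z_j$ determines $i$. It follows that for all $A_i\subseteq U_i$,
$$g_F\Big(Y\cup\bigcup_iA_i\Big)=g_F(Y)+\sum_ig_{F\cup Y}(A_i).\tag{6}$$

The next lemma shows that some split is both balanced and cheap.

**Lemma 4.** *Let $O\subseteq U$ be non-empty, and suppose that $g_F(O')<g_F(O)$ for every proper subset $O'$ of $O$. Then some split satisfies $Y\subseteq O$, $g_F(Y)\ge0$, $|O\cap U_i|\le\frac23|O|$ for all $i$, and*
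$$g_F\Big(Y\cup\bigcup_i(O\cap U_i)\Big)\ge(1-\eta)\,g_F(O).$$

*Proof of Theorem 5.* We show by induction on $t$ that Cell-Split$(F,U,t)$ has value at least $(1-\eta)^tg_F(O)$ for every $O\subseteq U$ with $|O|<(3/2)^t$. For $t=0$, the set $O$ is empty.

For $t>0$, replace $O$ by an inclusion-minimal maximizer of $g_F$ among its subsets. If this set is empty, there is nothing to prove. Otherwise, take the split of Lemma 4. By (6) and the induction hypothesis, the set formed for this split has value at least
$$g_F(Y)+(1-\eta)^{t-1}\sum_ig_{F\cup Y}(O\cap U_i)\ \ge\ (1-\eta)^{t-1}g_F\Big(Y\cup\bigcup_i(O\cap U_i)\Big)\ \ge\ (1-\eta)^tg_F(O).$$

We have $n<(3/2)^{t_0}$ and $(1-\eta)^{t_0}\ge1-\epsilon$. The recursion has depth $t_0=O(\log N)$ and branching $N^{O(s)}$, where $s=O(\epsilon^{-2}\log^3N)$. □

One more dimension changes the picture completely.

**Theorem 6.** *For every $\epsilon>0$, ratio $n^{1-\epsilon}$ is NP-hard for placement in $\mathbb R^3$, even with equal costs and all ranges $a_u=0$.*

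The same instances can be written as general networks, by joining every target to every candidate. So, unless P = NP, a minor-closed class of networks admits a constant ratio exactly when it excludes some graph.

## 5 OTHER RELATED WORK

Cornuéjols, Fisher and Nemhauser [9] introduced approximation guarantees for the maximization form of facility location. They measure profit relative to a lower bound on the worst solution, as do Ageev and Sviridenko [1]. Approximation schemes for the minimization form, such as [7] for planar networks, have an error proportional to total cost. That error can exceed the entire profit. Chen and Kuhnle [13] give guarantees for possibly negative submodular objectives in terms of a curvature parameter.

The closest techniques come from geometric packing. Chan and Har-Peled [4] round a linear program for weighted independent sets of pseudo-disks. Ene, Har-Peled and Raichel [10] extend this to capacities, and our proof of Theorem 2 uses their conflict ordering together with the analysis of contention resolution in [6].

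Marx and Pilipczuk [20] maximize prizes minus costs in planar networks exactly, in time exponential in the square root of the number of facilities. Pilipczuk, van Leeuwen and Wiese [21] give quasi-polynomial schemes for packing and covering in such networks. The approximation results in [4, 10, 21] concern non-negative objectives.

## 6 CONCLUSIONS

For coverage revenues, the best multiplicative ratio for profit grows linearly with the overlap density, assuming NP ⊄ BPP. In particular, thin margins are no obstacle to placement in the plane or in minor-free networks, although they are in three dimensions.

Two questions remain open. We do not know whether Theorem 5 can be achieved in polynomial time. We also do not know whether profit under the independent cascade model admits a comparable guarantee on planar networks.

## APPENDIX

**Proof of Theorem 2.** Put $\bar\rho=\max\{1,\rho\}$ and $\Lambda=60\bar\rho\ge8e^2\bar\rho$.

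*Counting traces.* A *trace* on $X$ is a set of the form $R_j\cap X$. We claim that, for $k\ge1$, there are at most $(2e^2\bar\rho)^k|X|$ distinct traces of size $k+1$.

Join two members of $X$ by an edge if they lie in a common trace of size $k+1$. Take any $X'\subseteq X$ and sample its members independently with probability $1/k$. An edge within $X'$ becomes an exclusive pair of the sample with probability at least $k^{-2}(1-1/k)^{k-1}\ge1/(ek^2)$. Hence $X'$ spans at most $e\bar\rho k|X'|$ edges.

The graph is therefore $\lfloor2e\bar\rho k\rfloor$-degenerate. It has at most
$$|X|\binom{\lfloor2e\bar\rho k\rfloor}{k}\le(2e^2\bar\rho)^k|X|$$
cliques of size $k+1$, which proves the claim.

*Counting conflicts.* A *$k$-conflict* is a $(k+1)$-subset of $R_j\cap V_+$ for some restrictive target $j$ with $k_j=k$. Write $x^C=\prod_{u\in C}x_u$.

Fix $U\subseteq V_+$, and form $X$ by sampling each $u\in U$ with probability $x_u/2$. We have $1-x_u/2\ge2^{-x_u}$, and $x(R_j)\le k$ by Lemma 1(2). So a $k$-conflict $C\subseteq U$ is a trace on $X$ with probability at least $2^{-(2k+1)}x^C$. By the claim,
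$$\sum_{k\text{-conflicts }C\subseteq U}x^C\le2^{2k+1}(2e^2\bar\rho)^k\,\frac{x(U)}2\le\Lambda^kx(U).\tag{7}$$

*Ordering.* Let $1/(12\Lambda)<\theta\le1/(6\Lambda)$. Let $Q$ contain each $u\in V_+$ independently with probability $\theta x_u$. Say that $u$ is *blocked by* a set $A$ not containing $u$ if $|A\cap R_j|\ge k_j$ for some restrictive $j$ with $u\in R_j$.

For $u\in U$, let $P_u(U)$ be the probability that $u$ is blocked by $Q\cap U\setminus\{u\}$. A union bound and (7) give
$$\sum_{u\in U}x_uP_u(U)\le x(U)\sum_{k\ge1}(k+1)(\theta\Lambda)^k\le0.44\,x(U).$$

Starting from $U=V_+$, estimate every $P_u(U)$ to within $0.03$ by simulation. Place the candidate with the smallest estimate last, delete it from $U$, and repeat. With polynomially many samples, all estimates are accurate with probability at least $0.9$. In that event, each $u$ is blocked by the earlier part $Q_{<u}$ of $Q$ with probability at most $1/2$.

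*Rounding.* Draw a fresh $Q$, and let $S$ consist of the $u\in Q$ that are not blocked by $Q_{<u}$. Then $S$ is always a packing, so
$$g(S)=H(S)\ge\sum_{u\in S}H(u\mid Q_{<u})\ge0.$$
Both $H(u\mid Q_{<u})$ and the indicator that $u$ is unblocked are non-negative decreasing functions of $Q_{<u}$. By the Harris inequality, they are positively correlated. When the estimates are accurate, this gives $\mathbb E\,g(S)\ge\frac12\mathbb E\,H(Q)$.

It remains to bound $\mathbb E\,H(Q)$. Consider a target with $\pi_j>0$. By Lemma 1(3), we may lower the sampling probabilities on $R_j$ so that they sum to exactly $\theta k_j$. By Markov's inequality, a sampled member of $R_j$ is then preceded by $k_j$ or more others with probability at most $\theta$. Hence
$$\mathbb E\min\{k_j,|Q\cap R_j|\}\ge\theta(1-\theta)k_j.$$
Also $\mathbb E\,\sigma(Q)=\theta\sigma(V)$. Therefore $\mathbb E\,H(Q)\ge\theta(1-\theta)\mathrm{LP}$, and the expected profit is $\Omega(\mathrm{LP}/\bar\rho)$.

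Since $\bar\rho\le n$, the algorithm can try all powers of two $\theta\in[1/(720n),1/2]$ and return the best result. □

**Proof of Theorem 3.** (1) Lee, Svensson and Thiery [17] prove that, for every $\xi>0$ and all large $k$, $k$-dimensional matching has no polynomial-time approximation of ratio $k/(12+\xi)$ unless NP ⊆ BPP.

Take $k=2r$. Make each hyperedge a candidate of cost $k-1$, and each vertex a target of weight 1. A candidate covers $k$ targets, so it lies in at most $k$ exclusive pairs of any set. Thus $\rho\le r$.

A matching has profit equal to its size. Conversely, deleting a candidate that shares a target with another chosen candidate loses at most $k-1$ in revenue and saves $k-1$ in cost. So any set $S$ yields a matching of size at least $g(S)$. Ratio $r/7=k/14$ would contradict [17].

(2) Approximating maximum independent set within $n^{1-\epsilon}$ is NP-hard [23]. Take a graph on $V$ with edges numbered $1,\dots,m$, and put $K=n+1$. Let $\lambda(S)=K^i$ if $i$ is the largest number of an edge inside $S$, and let $\lambda(S)=0$ if $S$ is independent. Define $P(S)=\lambda(S)|S|$.

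We check that $P$ is supermodular. For $u\notin S$,
$$P(u\mid S)=\lambda(S\cup\{u\})+\big(\lambda(S\cup\{u\})-\lambda(S)\big)|S|.$$
This lies between $\lambda(S\cup\{u\})$ and $n\lambda(S\cup\{u\})$. Let $S\subsetneq T$ and $u\notin T$, and write $\lambda_0=\lambda(S\cup\{u\})$. There are three cases.

- If $\lambda(T\cup\{u\})>\lambda_0$, then $P(u\mid T)\ge K\lambda_0\ge P(u\mid S)$.
- If $\lambda(T\cup\{u\})=\lambda_0=\lambda(S)$, then $P(u\mid S)=\lambda_0\le P(u\mid T)$.
- Otherwise, $S\cup\{u\}$ and $T\cup\{u\}$ have the same top edge, and it contains $u$. Then $\lambda(T)\le\lambda_0/K$, so $P(u\mid T)\ge\lambda_0|T|\ge\lambda_0(|S|+1)\ge P(u\mid S)$.

With $M=nK^m$, the function $f(S)=M|S|-P(S)$ is monotone and submodular, and $f(\emptyset)=0$. Its second difference at $X$ vanishes unless the pair meets the top edge of $X$. That leaves at most $2|X|$ pairs.

Set every cost to $M-1$. The profit is then $|S|$ on independent sets and negative on all other sets. □

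**Proof of Lemma 4.** We use the fundamental-cycle lemma of Lipton and Tarjan [19]. It states that in a connected planar graph with non-negative vertex weights and a rooted spanning tree, there are two root paths whose deletion leaves components of at most $2/3$ of the total weight each.

*Profit shares.* Order $O$ arbitrarily, and let $\mu_u=g_F(u\mid O_{<u})/g_F(O)$. By submodularity and the hypothesis,
$$g_F(u\mid O_{<u})\ge g_F(u\mid O\setminus\{u\})>0.$$
So $\mu$ is a probability distribution on $O$. Submodularity also gives
$$g_F(O')\ge\mu(O')\,g_F(O)\qquad\text{for all }O'\subseteq O.\tag{8}$$
Each $u\in O$ has positive marginal profit, so it covers a target that no other member of $O$ covers. Its cell is therefore non-empty in every subset of $O$ that contains it.

*Choosing $Y$.* Let $Y$ be the set of $s$ independent draws from $\mu$. For $u\in O\setminus Y$, let $\tau_u$ be the number of cells of $Y$ that $C_u$ meets. We claim that, with positive probability, both of the following hold:

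- (i) $\mu\{u\in O\setminus Y:\ z\in C_u\}\le\gamma$ for every $z\in W$;
- (ii) $\sum_{u\in O\setminus Y}\mu_u\tau_u\le12$.

For (i), list $O$ in the order of $z$'s preference, and take the shortest prefix of measure greater than $\gamma$. The inequality holds for $z$ whenever $Y$ meets this prefix. So (i) fails with probability at most $|W|e^{-\gamma s}\le1/4$.

For (ii), draw one more sample $u$, and let $X=Y\cup\{u\}$. Suppose that $u\notin Y$ and that $C_u$ meets the cell of $y$ in $Y$. That cell is connected, and part of it remains with $y$ in $X$. So $u$ and $y$ are adjacent in $G_X$, and $\tau_u$ is at most the degree of $u$ in $G_X$.

The graph $G_X$ is planar. The degrees of the candidates drawn exactly once therefore sum to at most $6(s+1)$. By symmetry among the $s+1$ draws, the sum in (ii) has expectation at most 6. So (ii) fails with probability at most $1/2$.

Fix a set $Y$ that satisfies (i) and (ii). By (8), $g_F(Y)\ge0$.

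*Choosing $Z$.* Give each vertex a weight equal to the number of members of $O$ located there. Let $m$ be a median level, so that the levels below $m$ and the levels above $m$ each have weight at most $|O|/2$.

A region $C_u$ meets at most $\tau_u$ levels. By (ii), we can choose
$$a\in\{m-L+1,\dots,m\},\qquad b\in\{m+1,\dots,m+L\}$$
so that the members of $O\setminus Y$ whose regions meet level $a$ or level $b$ have measure at most $12/L\le\eta/2$. Take the two root paths of $T$ given by the fundamental-cycle lemma. These choices define $Z$.

*Balance.* Adjacent vertices have levels that differ by at most one. A component of $G-Z$ therefore lies below level $a$, above level $b$, or strictly between them. In the first two cases, its weight is at most $|O|/2$. In the third, it avoids both root paths, so its weight is at most $2|O|/3$. Since $p_u\in C_u$, we get $|O\cap U_i|\le2|O|/3$.

*Loss.* A root path visits at most one cell on each level. Within that cell, it is contained in the union of two spokes. Hence the part of $Z$ strictly between levels $a$ and $b$ is covered by at most $8L$ spokes.

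Suppose that $C_u$ meets the spoke of a vertex $z$ in the cell of $y$. By Lemma 3, $z$ prefers $u$ to $y$, so $z\in C_u$. By (i), the members of $O\setminus Y$ whose regions meet these spokes have measure at most $8L\gamma=\eta/2$.

Every other member of $O\setminus Y$ whose region avoids levels $a$ and $b$ has a non-empty connected region disjoint from $Z$. It therefore belongs to some $U_i$. Thus $Y\cup\bigcup_i(O\cap U_i)$ has measure at least $1-\eta$, and (8) completes the proof. □

**Proof of Theorem 6.** Take a graph on $\{1,\dots,n\}$. Place candidate $t$ at the point $p_t=(t,t^2,t^3)$ of the moment curve. For an edge $\{u,v\}$, put $\Sigma=u+v$ and
$$P(t)=(t-u)^2(t-v)^2\,\big(t^2+2\Sigma t+1+3\Sigma^2-2uv\big).$$
For $t>0$, the last factor is positive. So $P(t)\ge0$, with equality only at $u$ and $v$.

The coefficients of $t^6$, $t^5$ and $t^4$ in $P$ are $1$, $0$ and $1$. We can therefore write
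$$P(t)=\|p_t-z\|^2-r^2,$$
where the coefficients of $t$, $t^2$ and $t^3$ determine $z$, and the constant term determines $r^2$. The closed ball of radius $r$ around $z$ contains exactly the candidates $u$ and $v$. This remains true after rounding $r$ up to a nearby rational with polynomially many bits.

Put a target of weight 1 at $z$, with this threshold. At each $p_t$, also put a target of threshold 0 and weight $n-\deg(t)$. Let every candidate cost $n-1$.

Each candidate alone covers weight $n$. So the profit of $S$ is $|S|$ minus the number of edges inside $S$. Deleting one endpoint of each such edge leaves an independent set of size at least $g(S)$, and an independent set has profit equal to its size. The theorem follows from [23]. □
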